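Claude

*Autonomous unpublished manuscript*

*Mathematics*

## On the Critical Dimension for Asymptotic Normality of the Quadratic Deviation of the Wolverton–Wagner Estimate

**ABSTRACT.** The integral quadratic deviation of the Wolverton–Wagner estimate is studied for arbitrary nonrandom bandwidths, not necessarily monotone. Let the kernel be a bounded even probability density with finite variance, and let the unknown density on $\mathbb R^p$ be bounded, with bounded and square integrable second derivatives. For $p\ge8$ the unweighted deviation is asymptotically normal whenever its mean tends to zero. For $p\le7$ this is true whenever the mean is $o(n^{-(8-p)/(4p+16)})$, and $o$ cannot be replaced by $O$. All limit laws of the standardized unweighted deviation of consistent estimates are found. The proofs rest on a lower bound of exact order for its variance and on a necessary and sufficient condition for normality.

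**Key words:** recursive estimate, integral quadratic deviation, critical dimension, infinitely divisible law.

**1.** Suppose that $X,X_1,X_2,\dots$ are independent random vectors in $\mathbb R^p$ with a common density $f$. For a kernel $K$ and $a>0$ put $K_a(x)=a^pK(ax)$. In the estimate of Rosenblatt [1] and Parzen [2], one value of $a$ serves for the whole sample. Wolverton and Wagner [3] give each observation its own bandwidth $1/a_j$, so that the estimate

$$f_n(x)=\frac1n\sum_{j=1}^nK_{a_j}(x-X_j)$$

can be updated recursively. For a weight $r$ let

$$I_n=\int(f_n(x)-f(x))^2r(x)\,dx,\qquad Z_n=\frac{I_n-EI_n}{\sqrt{\operatorname{Var}I_n}}.$$

For a common bandwidth, asymptotic normality of $I_n$ goes back to Bickel and Rosenblatt [4] and Hall [5]. For $f_n$ it was proved by Nadaraya [6]. Nadaraya and Babilua [7] admitted nonintegrable weights, in particular $r\equiv1$, and weakened the conditions on $a_j$. They require that $a_n\uparrow\infty$, that $a_n^p/n\to0$, that $n^{-1}\sum_{j\le n}(a_j/a_n)^{ps}$ have positive limits for $s=1,2$, and that the bias be small.

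Our purpose is to find how far the conditions on $a_j$ can be removed. For $r\equiv1$, call the estimate *consistent* if $EI_n\to0$. Under conditions 1⁰ and 2⁰ below, which cover the kernels and densities of Theorem 1 in [7], we prove that **consistency alone implies asymptotic normality if and only if $p\ge8$**. For $p\le7$ we find the exact order of accuracy that forces normality, and all the laws that can arise instead (Theorem 3). If $r(X)$ is not almost surely constant, even the optimal order of accuracy does not force normality in any dimension (Corollary 1).

**2.** The following conditions will be used. The first is assumed throughout.

1⁰. The kernel $K$ is bounded, even and integrable, and $\int K=1$. The density $f$ is bounded. The weight $r\ge0$ is bounded and measurable, and $\int fr>0$.

2⁰. $K\ge0$ and $\int|x|^2K(x)\,dx<\infty$. The density $f$ has a Lipschitz gradient, and its second derivatives belong to $L_2(\mathbb R^p)$.

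The $a_j$ are arbitrary positive nonrandom numbers. They may also depend on $n$, although in our examples they do not.

Notation.

$$A_j=a_j^p,\qquad A_{jk}=\min(A_j,A_k),\qquad T_n=\sum_{j\le n}A_j,\qquad B_n^2=\sum_{j<k\le n}A_{jk},$$

$$\eta_n=\frac1n\sum_{j\le n}\min(1,a_j^{-2}),\qquad \sigma_n^2=\operatorname{Var}(n^2I_n),\qquad u_n=f-Ef_n,$$

$$\rho=\frac p{p+4},\qquad \theta=\frac12-\frac{3\rho}4=\frac{8-p}{4p+16},\qquad \psi(x)=e^{ix}-1-ix.$$

The norm of $L_2(\mathbb R^p)$ is $\|\cdot\|$, and a hat denotes the Fourier transform. Positive constants $c,C$ do not depend on $n$, and $\asymp$ denotes a two-sided bound with such constants. The condition $\eta_n\to0$ says only that, for each $M$, the proportion of $j\le n$ with $a_j\le M$ tends to zero.

Expanding the square gives the Hoeffding decomposition

$$n^2(I_n-EI_n)=\sum_jY_j+\sum_{j<k}H_{jk},\tag{1}$$

whose terms are orthogonal. Here $Y_j$ is obtained by centering

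$$(K_{a_j}^2*r)(X_j)-2\big(K_{a_j}*[r\,(nu_n+K_{a_j}*f)]\big)(X_j),\tag{2}$$

and

$$H_{jk}=G_{jk}-E(G_{jk}|X_j)-E(G_{jk}|X_k)+EG_{jk},\qquad G_{jk}=2\int K_{a_j}(z-X_j)K_{a_k}(z-X_k)r(z)\,dz.$$

Condition 1⁰ gives $|G_{jk}|\le CA_{jk}$ and $E(|G_{jk}|\mid X_j)\le C$ for $j\ne k$. Hence

$$|H_{jk}|\le CA_{jk},\qquad |H_{jk}-G_{jk}|\le C,\qquad E(|H_{jk}|\mid X_j)\le C,\qquad |Y_j|\le C(A_j+n).\tag{3}$$

In particular, $EH_{jk}^2\le CA_{jk}$. If $r\equiv1$, the first term of (2) is constant, and $|Y_j|\le Cn$.

**Lemma 1.** *We have $\|K_{a_j}*K_{a_k}\|^2\asymp A_{jk}$ and, uniformly as $A_{jk}\to\infty$,*

$$EH_{jk}^2=4\|K_{a_j}*K_{a_k}\|^2\int f^2r^2+o(A_{jk}).\tag{4}$$

*If $\eta_n\to0$, then for large $n$*

$$\sum_{j<k}EH_{jk}^2\asymp B_n^2\ge cn^2\eta_n^{-p/2}.\tag{5}$$

*In particular, $\sigma_n/n\to\infty$.*

*Proof.* Put $Q=K_{a_j}*K_{a_k}$. We have $\|Q\|^2\le\sup|Q|\int|Q|\le CA_{jk}$. The reverse bound follows from Plancherel's identity, since $\hat Q(\zeta)\ge1/2$ for $|\zeta|\le c\min(a_j,a_k)$.

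The variable $G_{jk}-2r(X_j)Q(X_k-X_j)$ is bounded by $CA_{jk}$. Its absolute mean is at most

$$C\iint f(x)|K(z)|\,|r(x+z/a_j)-r(x)|\,dz\,dx,$$

which tends to zero by continuity of translation in $L_{1,\mathrm{loc}}$. Its second moment is therefore $o(A_{jk})$.

Next, $Er^2(X_j)Q^2(X_k-X_j)=\int Q^2w$, where $w(z)=\int r^2(x)f(x)f(x+z)\,dx$ is bounded and continuous. Moreover,

$$\int Q^2|w-w(0)|\le CA_{jk}\int(|K_{a_j}|*|K_{a_k}|)\,|w-w(0)|=o(A_{jk}).$$

Together with (3), this proves (4).

If $\eta_n<1/2$, Markov's inequality shows that at least $n/2$ indices satisfy $a_j^{-2}\le2\eta_n$. This gives the lower bound for $B_n^2$. The pairs with $A_{jk}$ below a fixed constant contribute $O(n^2)=o(B_n^2)$, so (5) follows from (4). ∎

The next lemma shows that no choice of bandwidths makes the bias nearly constant on the support of $f$. Its proof uses touching paraboloids, a device from the Alexandrov–Bakelman–Pucci method for elliptic equations (see [8]).

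**Lemma 2.** *Let 2⁰ hold. For all $n$ and all $a_1,\dots,a_n$,*

$$\|u_n\|\asymp\eta_n,\qquad \operatorname{Var}u_n(X)\asymp\eta_n^2,\qquad \|K_a*u_n-u_n\|\le\omega(a)\eta_n.$$

*The constants and the bounded function $\omega$ depend only on $K$ and $f$, and $\omega(a)\to0$ as $a\to\infty$.*

*Proof.* We have $\hat u_n=\chi_n\hat f$, where $\chi_n(\zeta)=n^{-1}\sum_j(1-\hat K(\zeta/a_j))$. Since $K$ is an even probability density with finite variance, $1-\hat K(\zeta)\asymp\min(1,|\zeta|^2)$. Therefore

$$c\eta_n\min(1,|\zeta|^2)\le\chi_n(\zeta)\le C\eta_n(1+|\zeta|^2).\tag{6}$$

As $(1+|\zeta|^2)\hat f\in L_2$, Plancherel's identity and dominated convergence give the first and third assertions. They also give

$$Eu_n(X)=\int u_nf\ge c_0\eta_n,\qquad c_0>0.\tag{7}$$

The upper bound for the variance holds because $f$ is bounded.

For the lower bound, fix $\varepsilon>0$. The set $D=\{0<f<\varepsilon\}$ is open and nonempty. Let $\Gamma$ consist of the points $x\in D$ such that

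$$f(x+z)+f(x-z)-2f(x)\ge-2\varepsilon|z|^2\quad\text{for all }z.$$

Given $y\in D$, let $x$ minimize $f(x)+\varepsilon|x-y|^2$ over $\mathbb R^p$. Then $f(x)\le f(y)<\varepsilon$ and

$$y=x+\nabla f(x)/(2\varepsilon).$$

If $f(x)=0$, then $\nabla f(x)=0$ and $x=y$, which is impossible. So $x\in D$, and comparison with the points $x\pm z$ shows that $x\in\Gamma$. Thus a Lipschitz image of $\Gamma$ contains $D$. Hence $\Gamma$ has positive Lebesgue measure, and $P(X\in\Gamma)>0$.

For $x\in\Gamma$, the evenness and nonnegativity of $K$ give

$$f(x)-(K_a*f)(x)\le\varepsilon\min\Big(1,\ a^{-2}\int|z|^2K(z)\,dz\Big).$$

Choose $\varepsilon$, depending only on $K$ and $f$, so small that $u_n\le c_0\eta_n/2$ on $\Gamma$. By (7), $\operatorname{Var}u_n(X)\ge P(X\in\Gamma)\,c_0^2\eta_n^2/4$. ∎

**Theorem 1.** *Let 2⁰ hold and $r\equiv1$. The estimate is consistent if and only if $\eta_n\to0$ and $T_n=o(n^2)$. If $\eta_n\to0$, then for large $n$*

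$$EI_n\asymp\eta_n^2+n^{-2}T_n,\qquad \sigma_n^2\asymp B_n^2+n^3\eta_n^2,$$

*and consequently*

$$\sigma_n^2\ge cn^{2+\rho},\qquad\text{that is,}\qquad \operatorname{Var}I_n\ge cn^{-(p+8)/(p+4)}.\tag{8}$$

*The order in (8) is attained for $A_j=j^\rho$.*

*Proof.* We have $EI_n=\|u_n\|^2+n^{-2}T_n\|K\|^2+O(1/n)$, and $T_n/n\to\infty$ when $\eta_n\to0$. With Lemma 2, this proves the assertions about the mean.

By (2), $Y_j$ differs by a bounded quantity from the centered version of $-2n(K_{a_j}*u_n)(X_j)$. Lemma 2 gives $EY_j^2\le C(n^2\eta_n^2+1)$ for all $j$. It gives $EY_j^2\ge cn^2\eta_n^2-C$ whenever $a_j$ exceeds a fixed constant, hence for all but $o(n)$ indices. The order of $\sigma_n^2$ now follows from (1) and (5). Finally,

$$\sigma_n^2\ge cn^2\big(\eta_n^{-p/2}+n\eta_n^2\big)\ge cn^{2+\rho}.$$

For $A_j=j^\rho$ we have $\eta_n^2\asymp n^{\rho-1}$ and $B_n^2\asymp n^{2+\rho}$. ∎

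**3.** We next show that the terms of (1) may be treated as independent. For $U$-statistics with a kernel common to all pairs, normal and infinitely divisible limits were obtained by Jammalamadaka and Janson [9], and the smallness condition in Lemma 3 is of the type used there. Normal limits for kernels depending on the pair were studied by de Jong [10]; see [11, 12] for later normal approximations. We need pair-dependent kernels, non-normal limits, and linear terms that need not be small. The proof starts from the factorization used in Mayer's expansion in statistical mechanics.

**Lemma 3.** *Let $W=\sum_jy_j+\sum_{j<k}h_{jk}$, where $y_j$ is a real function of $X_j$ and $h_{jk}=h_{kj}$ is a real function of $X_j,X_k$. Assume that $Ey_j=0$, $E(h_{jk}|X_j)=0$ for $j\ne k$, and $EW^2=1$. Assume also that*

$$E(|h_{jk}|\mid X_j)\le\delta_{jk},\qquad \max_j\sum_{k\ne j}\delta_{jk}\le\delta\le1$$

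*for some numbers $\delta_{jk}$. Then, with $C(t)$ depending only on $t$,*

$$\Big|Ee^{itW}-\exp\Big(\sum_{j<k}E\psi(th_{jk})\Big)\prod_jEe^{ity_j}\Big|\le C(t)\sqrt\delta.$$

*Proof.* Put $\psi_{jk}=\psi(th_{jk})$, $\phi_{jk}=e^{ith_{jk}}-1=ith_{jk}+\psi_{jk}$ and $\Lambda=\sum_{j<k}E\psi_{jk}$. Note that $\operatorname{Re}\Lambda\le0$ and $|\psi(x)|\le\min(x^2/2,2|x|)$. For $0\le s\le1$ let

$$\Phi(s)=E\prod_je^{ity_j}\prod_{j<k}(1+s\phi_{jk}).$$

Every factor has modulus at most 1. Since

$$\Phi(1)-e^\Lambda\Phi(0)=\int_0^1e^{(1-s)\Lambda}\big(\Phi'(s)-\Lambda\Phi(s)\big)\,ds,$$

it suffices to prove $|\Phi'-\Lambda\Phi|\le C(t)\sqrt\delta$.

For a fixed pair $j<k$, write the product as $(1+s\phi_{jk})\Pi U_jU_k$. Here

$$U_j=e^{ity_j}U_j',\qquad U_j'=\prod_{l\ne j,k}(1+s\phi_{jl}),$$

$U_k$ is defined likewise, and $\Pi$ involves neither $X_j$ nor $X_k$. Then $\Phi'=\sum_{j<k}E\phi_{jk}\Pi U_jU_k$.

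Let $q_j=Ey_j^2+\sum_{l\ne j}Eh_{jl}^2$, so that $\sum_jq_j\le2$. Since $E(U_j'|X_j)=\prod_{l\ne j,k}(1+sE(\psi_{jl}|X_j))$, we have

$$E|U_j'-1|^2\le2|1-EU_j'|\le2\sum_{l\ne j}E|\psi_{jl}|,$$

and therefore $E|U_j-1|^2\le2t^2q_j$. Now $U_j$ does not involve $X_k$, and $U_k$ does not involve $X_j$. The degeneracy of $h_{jk}$ gives

$$|Eh_{jk}\Pi U_jU_k|=|Eh_{jk}\Pi(U_j-1)(U_k-1)|\le\tfrac12E|h_{jk}|\big(|U_j-1|^2+|U_k-1|^2\big)\le t^2(\delta_{jk}q_j+\delta_{kj}q_k).$$

Thus the terms $ith_{jk}$ contribute at most $2|t|^3\delta$ to $\Phi'$.

For the terms $\psi_{jk}$, use $E\psi_{jk}\Pi=E\psi_{jk}\,E\Pi$ and $E(|U_j-1|\mid X_j,X_k)\le|t|(|y_j|+\delta)$. We obtain

$$|E\psi_{jk}\Pi U_jU_k-E\psi_{jk}\,E\Pi|\le|t|\,E\big[|\psi_{jk}|(|y_j|+|y_k|+2\delta)\big],$$

$$|\Phi-E\Pi|\le|t|\,(E|y_j|+E|y_k|+3\delta).$$

Put $w_j=\sum_{k\ne j}E(|\psi_{jk}|\mid X_j)$. Then $w_j\le2|t|\delta$ and $\sum_jEw_j\le t^2$, so $\sum_jEw_j^2\le2|t|^3\delta$. Summing over the pairs and applying the Cauchy–Schwarz inequality, we get

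$$|\Phi'-\Lambda\Phi|\le5|t|^3\delta+|t|\sum_j\big(E(w_j|y_j|)+Ew_j\,E|y_j|\big)\le5|t|^3\delta+2|t|(2|t|^3\delta)^{1/2}.\qquad∎$$

If $\eta_n\to0$, then by (3) and Lemma 1 we may take $W=Z_n$ and $\delta=Cn/\sigma_n\to0$. Thus

$$Ee^{itZ_n}=\exp\Big(\sum_{j<k}E\psi(tH_{jk}/\sigma_n)\Big)\prod_jEe^{itY_j/\sigma_n}+o(1).\tag{9}$$

The terms in the exponent are uniformly $O(1/\sigma_n)$, and the sum of their moduli is at most $t^2/2$. So the exponential may be replaced by $\prod_{j<k}Ee^{itH_{jk}/\sigma_n}$. Along any subsequence, therefore, $Z_n$ has the same limit laws as the sum $Z_n^*$ of mutually independent copies of the variables $Y_j/\sigma_n$ and $H_{jk}/\sigma_n$.

**Theorem 2.** *Let 1⁰ hold and $\eta_n\to0$.*

a) *If $\max_{j\le n}A_j=o(\sigma_n)$, in particular if $\max_{j\le n}A_j=O(n)$, then $Z_n\xrightarrow{d}N(0,1)$.*

b) *If $\operatorname{Var}r(X)>0$, the condition $\max_{j\le n}A_j=o(\sigma_n)$ is also necessary.*

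c) *If $r\equiv1$, then $Z_n\xrightarrow{d}N(0,1)$ if and only if*

$$\sigma_n^{-2}\sum_{j<k}A_{jk}\mathbf 1\{A_{jk}>\varepsilon\sigma_n\}\to0\quad\text{for every }\varepsilon>0.\tag{10}$$

*Proof.* We use two classical results [13]. By the Lindeberg–Feller theorem, sums of independent centered terms that are uniformly small in probability and have total variance 1 converge to $N(0,1)$ exactly when Lindeberg's condition holds. By Cramér's theorem, independent summands of a normal variable are normal or constant.

a) By (3), the terms of $Z_n^*$ are bounded by a quantity tending to zero.

b) We have $A_j^{-1}(K_{a_j}^2*r)(x)=\int K^2(z)r(x-z/a_j)\,dz$. Hence, if $j=j(n)$ and $A_j/n\to\infty$, formula (2) gives

$$E\big[A_j^{-1}Y_j-\|K\|^2(r(X_j)-Er(X))\big]^2\to0.\tag{11}$$

Suppose that $A_j\ge\varepsilon\sigma_n$ along a subsequence. Since $EY_j^2\le\sigma_n^2$, (11) shows that $A_j/\sigma_n$ is bounded. Along a further subsequence, $Y_j/\sigma_n$ converges in law to a bounded nonconstant variable. The rest of $Z_n^*$ is tight and independent of this term. Cramér's theorem excludes a normal limit.

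c) Here $|Y_j|\le Cn=o(\sigma_n)$ and $E|H_{jk}|\le C$. So convergence to $N(0,1)$ is equivalent to Lindeberg's condition for the variables $H_{jk}/\sigma_n$. This condition follows from (10), because

$$EH_{jk}^2\mathbf 1\{|H_{jk}|>\varepsilon\sigma_n\}\le CA_{jk}\mathbf 1\{CA_{jk}>\varepsilon\sigma_n\}.$$

Conversely, let $A_{jk}>\varepsilon\sigma_n$ with $n$ large. If $\varepsilon'$ is a sufficiently small multiple of $\varepsilon$, then (3) and (4) give

$$EH_{jk}^2\mathbf 1\{|H_{jk}|>\varepsilon'\sigma_n\}\ge cA_{jk}-C\varepsilon'\sigma_n\ge cA_{jk}/2.$$

Thus Lindeberg's condition implies (10). ∎

**Corollary 1.** *Let 2⁰ hold and $\operatorname{Var}r(X)>0$, with $p$ arbitrary. Start from $A_j=bj^\rho$, $b>0$, and replace $A_j$ by $j^{1+3\rho/4}$ at the indices $j=m!$ only. Then $EI_n$ changes by a factor $1+o(1)$, but*

$$Z_n\xrightarrow{d}\frac{r(X)-Er(X)}{\sqrt{\operatorname{Var}r(X)}}.$$

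*For an indicator weight, this limit is a two-point law.*

*Proof.* Let $m!\le n<(m+1)!$ and $j=m!$. Then $m=n^{o(1)}$ and $A_j=n^{1+3\rho/4-o(1)}$. The replacement moves $f_n$ in $L_2$ by at most $CmA_j^{1/2}/n=o(n^{(\rho-1)/2})$. For the original sequence, the integrated variance alone gives $EI_n\ge cn^{\rho-1}$. This proves the first assertion.

By (2) and Lemma 2, $EY_k^2\le C(A_k^2+n^2\eta_n^2+1)$ for every $k$, and $\eta_n^2\le Cn^{\rho-1}$. Also $\sum_{k\le n,\,k\ne j}A_k^2=o(A_j^2)$ and $B_n^2\le Cn^{2+\rho}+m^2A_j$. So the terms of (1) other than $Y_j$ have total variance $o(A_j^2)$. It remains to apply (11). ∎

**4.** From now on $r\equiv1$. For $x,y>0$ and a measure $\mu$ on $(0,\infty)$ define

$$g_{x,y}=2K_{x^{1/p}}*K_{y^{1/p}},\qquad \Psi_t(x,y)=\int\psi(tg_{x,y}(z))\,dz,\qquad V(\mu)=\frac12\iint\|g_{x,y}\|^2\mu(dx)\mu(dy).$$

The map $(x,y)\mapsto g_{x,y}$ is continuous into $L_1\cap L_2$, and

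$$\|g_{x,y}\|^2\asymp\min(x,y),\qquad |\Psi_t(x,y)|\le\min\big(t^2\|g_{x,y}\|^2/2,\ C|t|\big).\tag{12}$$

Let $\mathcal L(K)$ be the family of laws $F_{v,\mu}$ with characteristic functions

$$\exp\Big(-\frac{vt^2}2+\frac12\iint\Psi_t(x,y)\,\mu(dx)\mu(dy)\Big),\qquad v\ge0,\quad v+V(\mu)\le1.$$

These laws are infinitely divisible. The Lévy measure of $F_{v,\mu}$ is the image of $\frac12\mu(dx)\mu(dy)\,dz$ under $g_{x,y}(z)$, with the origin removed. Hence $F_{v,\mu}$ is not normal when $\mu\ne0$. Writing $\delta_x$ for the unit mass at $x$, put

$$\mu_n=\|f\|\,\sigma_n^{-1/2}\sum_{j\le n}\delta_{A_j/\sigma_n}.$$

**Lemma 4.** *Let $\eta_n\to0$. Every subsequential limit law of $Z_n$ belongs to $\mathcal L(K)$. If, along a subsequence, $\mu_n\to\mu$ vaguely on $(0,\infty)$ and $\max_{j\le n}A_j=O(\sigma_n)$, then $Z_n\xrightarrow{d}F_{1-V(\mu),\mu}$ along it.*

*Proof.* If $N$ of the $A_j$ exceed $x\sigma_n$, then $N(N-1)x\sigma_n/2\le B_n^2\le C\sigma_n^2$. Hence $\mu_n(x,\infty)\le Cx^{-1/2}+o(1)$, and any subsequence contains a further one along which $\mu_n$ converges vaguely to some $\mu$.

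Take $0<\varepsilon<R$, neither an atom of $\mu$. Call a pair *small* if $A_{jk}\le\varepsilon\sigma_n$, *middle* if both $A_j/\sigma_n$ and $A_k/\sigma_n$ lie in $(\varepsilon,R]$, and *large* otherwise. We evaluate the logarithm of the main term of (9).

Let $v_n(\varepsilon)$ be the share of $\sigma_n^2$ due to the $Y_j$ and the small pairs. For large $n$ these terms are bounded by $C\varepsilon\sigma_n$. Their contribution is $-v_n(\varepsilon)t^2/2+O(\varepsilon|t|^3)+o(1)$.

By (3), each large pair contributes at most $C|t|/\sigma_n$ in modulus. Their total is at most

$$C|t|\,\mu_n(\varepsilon,\infty)\,\mu_n(R,\infty)\le C|t|(\varepsilon R)^{-1/2}+o(1).$$

For a middle pair put $x=A_j/\sigma_n$ and $y=A_k/\sigma_n$. Then

$$G_{jk}/\sigma_n=g_{x,y}\big(\sigma_n^{1/p}(X_j-X_k)\big).$$

The density of $X_j-X_k$ is bounded, continuous, and equal to $\|f\|^2$ at zero. By (3) and the bound $|\psi'(z)|\le|z|$, replacing $H_{jk}$ by $G_{jk}$ changes $E\psi(tH_{jk}/\sigma_n)$ by $O(\sigma_n^{-2})$. A change of variables and (4) now give, uniformly over the middle pairs,

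$$E\psi(tH_{jk}/\sigma_n)=\frac{\|f\|^2\Psi_t(x,y)+o(1)}{\sigma_n},\qquad \frac{EH_{jk}^2}{\sigma_n^2}=\frac{\|f\|^2\|g_{x,y}\|^2+o(1)}{\sigma_n}.$$

There are $O(\sigma_n)$ middle pairs, and adding the terms $j=k$ on the right costs $O(\sigma_n^{-1/2})$. So the two sums converge to the integrals of $\Psi_t/2$ and $\|g_{x,y}\|^2/2$ over $(\varepsilon,R]^2$ with respect to $\mu\otimes\mu$.

Take a sequence of pairs $(\varepsilon,R)$ with $\varepsilon\downarrow0$ and $\varepsilon R\to\infty$. By a diagonal choice of the subsequence, $v_n(\varepsilon)\to v(\varepsilon)$ for each of them, and $v(\varepsilon)\downarrow v$. The shares of the variance sum to 1. Therefore $v+V(\mu)\le1$, with equality if there are no large pairs for large $R$. By (9) and (12), $Z_n\xrightarrow{d}F_{v,\mu}$. Both assertions follow. ∎

**Theorem 3.** *Let 1⁰ and 2⁰ hold and $r\equiv1$.*

a) *If $p\ge8$ and $EI_n\to0$, or if $p\le7$ and $EI_n=o(n^{-\theta})$, then $Z_n\xrightarrow{d}N(0,1)$.*

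b) *Let $p\le7$ and $\lambda=(4p+16)/(3p+8)$. Define*

$$a_j=\begin{cases}m^{2/p},&j=\lceil m^\lambda\rceil,\ m=1,2,\dots,\\ j^{1/(p+4)},&\text{for all other }j.\end{cases}$$

*Then $EI_n\asymp n^{-\theta}$, and the whole sequence $Z_n$ converges in distribution to a non-normal law. No other centering and scaling of $I_n$ gives a nondegenerate normal limit.*

c) *Let $p\le7$. For any consistent estimate, all subsequential limit laws of $Z_n$ belong to $\mathcal L(K)$. There is a sequence $\{a_j\}$, depending only on $p$, for which the estimate is consistent and every law of $\mathcal L(K)$ is such a limit.*

*Proof.* a) Consistency gives $\eta_n\to0$. Since $A_{jk}^2\le A_jA_k$, Theorem 1 bounds the left side of (10) by

$$\frac{T_n^2}{\varepsilon\sigma_n^3}\le\frac{Cn^4(EI_n)^2}{\varepsilon n^{3+3\rho/2}}=\frac C\varepsilon\,(n^\theta EI_n)^2.$$

This tends to zero in both cases, because $\theta\le0$ for $p\ge8$.

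b) Call the indices $\lceil m^\lambda\rceil$ exceptional and the others ordinary. The number of exceptional indices up to $n$ is $M\sim n^{(2+\rho)/4}=o(n^{(1+\rho)/2})$. Hence $\eta_n\sim cn^{(\rho-1)/2}$ and $T_n\asymp M^3+n^{1+\rho}\asymp M^3$. By Theorem 1, $EI_n\asymp M^3/n^2\asymp n^{-\theta}$.

We check that $\sigma_n^2/M^4$ converges, noting that $M^4\sim n^{2+\rho}$. By (4) and convergence of Riemann sums, the variances due to the ordinary pairs and to the exceptional pairs, divided by $M^4$, tend respectively to

$$\frac{\|f\|^2}2\int_0^1\!\!\int_0^1\|g_{x^\rho,y^\rho}\|^2dx\,dy\qquad\text{and}\qquad\frac{\|f\|^2}2\int_0^1\!\!\int_0^1\|g_{x^2,y^2}\|^2dx\,dy.$$

The mixed pairs contribute $O(Mn^{1+\rho})=o(M^4)$.

For the linear terms, observe that $M/n=o(\eta_n)$, so that

$$\chi_n(\zeta)/\eta_n\to\frac12\int(\zeta\cdot z)^2K(z)\,dz$$

for each $\zeta$. By (6), $u_n/\eta_n$ converges in $L_2$ to some function $u$. Formula (2) and Lemma 2 give

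$$\sum_jEY_j^2=4n^3\eta_n^2\big(\operatorname{Var}u(X)+o(1)\big),$$

and $n^3\eta_n^2/M^4$ converges. Thus $\sigma_n/M^2\to\tau\in(0,\infty)$.

It follows that $\max_{j\le n}A_j=O(\sigma_n)$, while the ordinary $A_j$ are uniformly $o(\sigma_n)$. So $\mu_n$ converges vaguely to $\mu$, the image of the measure $\|f\|\tau^{-1/2}dx$ on $(0,1]$ under $x\mapsto x^2/\tau$. Lemma 4 gives $Z_n\xrightarrow{d}F_{1-V(\mu),\mu}$, and $\mu\ne0$. The last assertion follows from convergence of types.

c) The first assertion is contained in Lemma 4. For the second, choose $\kappa,\kappa'$ with

$$1+\rho/2<\kappa<4/3,\qquad 3\kappa/2<\kappa'<2.$$

This is possible exactly when $p<8$. Let $\nu_1,\nu_2,\dots$ list the nonzero finitely supported measures on $(0,\infty)$ with rational atoms and masses, each infinitely often.

Start from $A_j=j^\rho$. At stage $l$, choose $n_l>2n_{l-1}$ and put $s_l=n_l^\kappa$. For each atom $x$ of $\nu_l$, reset $A_j=xs_l$ for $\lfloor\nu_l\{x\}\sqrt{s_l}\rfloor$ indices in $(n_l/2,n_l]$, using different indices for different atoms. Take $n_l$ so large that:

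- there are enough indices, and every new value exceeds $n_l^\rho$;
- the values assigned at earlier stages are at most $n_l^\rho$;
- the sum of the new values is at most $n_l^{\kappa'}$.

Then $\eta_n^2\le Cn^{\rho-1}$ and $T_n\le n^{1+\rho}+\sum_{n_l<2n}n_l^{\kappa'}=o(n^2)$. The estimate is therefore consistent.

Fix $\nu$ in the list, and let $n=n_l\to\infty$ with $\nu_l=\nu$. Apart from the pairs of indices both reset at stage $l$, the terms of (1) have total variance $O(n^{2+\rho})=o(s_l^2)$. By (4),

$$\sigma_n/s_l\to\tau=\|f\|V(\nu)^{1/2}.$$

Hence $\mu_n$ converges vaguely to the image $\mu$ of $\|f\|\tau^{-1/2}\nu$ under $x\mapsto x/\tau$. Scaling gives $V(\mu)=1$, and Lemma 4 gives the limit $F_{0,\mu}$.

The set of subsequential limit laws is weakly closed. If $\mu$ is any finitely supported measure with $V(\mu)=1$, we can let the atoms and masses of $\nu$ approach those of $\mu/\|f\|$, and then $\tau\to1$. So all these laws $F_{0,\mu}$ are limits. It remains to show that they are dense in $\mathcal L(K)$.

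By (12), truncation and discretization reduce the question to approximating $F_{v,\mu}$ with $\mu$ finitely supported and $v+V(\mu)\le1$. The number $V(bx^{-1/2}\delta_x)=b^2\|g_{1,1}\|^2/2$ does not depend on $x$. Choose $b$ and $b'$ so that it equals $v$ and $1-v-V(\mu)$, respectively, and put

$$\mu'=\mu+bx^{-1/2}\delta_x+b'y^{-1/2}\delta_y,\qquad x\to0,\quad y\to\infty.$$

By (12), the cross terms between the three summands vanish in the limit, both in $V(\mu')$ and in the characteristic exponent. The atom at $x$ contributes $-vt^2/2+o(1)$ to the exponent, since $|g_{x,x}|\le Cx$. The atom at $y$ contributes $O(|t|/y)$. Thus $V(\mu')\to1$, and the laws $F_{0,\mu''}$ with $\mu''=\mu'/\sqrt{V(\mu')}$ converge to $F_{v,\mu}$. ∎

**Corollary 2.** *Let $K$ and $f$ satisfy 1⁰ and 2⁰, and let $r\equiv1$. The deviation of every consistent Wolverton–Wagner estimate is asymptotically normal if and only if $p\ge8$.*

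**Remark 1.** The number 8 is four times the order of the kernel. Replace 2⁰ by the following assumptions: $1-\hat K(\zeta)\asymp\min(1,|\zeta|^\ell)$ for some $\ell>0$, $|\zeta|^\ell\hat f\in L_2$, and $\{f>0\}$ has infinite measure. Put $\eta_n=n^{-1}\sum_j\min(1,a_j^{-\ell})$ and $\rho=p/(p+2\ell)$. Then (5) holds with $\eta_n^{-p/\ell}$, and (6) holds with $|\zeta|^\ell$.

The lower bound in Lemma 2 is now simpler. The set $\{u_n>c_0\eta_n/2\}$ has measure at most a constant $C$, while $\{f>\varepsilon\}$ has measure at least $2C$ for small $\varepsilon$. So $P(u_n(X)\le c_0\eta_n/2)\ge C\varepsilon$. The proofs of Theorem 1 and of Theorem 3 a), c) then apply with the new $\rho$ and $\theta=1/2-3\rho/4$. They give Corollary 2 with $p\ge4\ell$ in place of $p\ge8$.

**Remark 2.** With the exact mean and variance used for normalization, Theorem 2 a) extends the asymptotic normality of [6, 7] to all sequences with $a_n\uparrow\infty$ and $a_n^p=O(n)$. It needs no limits of averages of $(a_j/a_n)^{ps}$, no unimodality of $K*K$, no smoothness of $f$ and no smallness of the bias.

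Under 2⁰, a nondecreasing sequence that gives a consistent estimate satisfies $nA_n\le T_{2n}=o(n^2)$, so it is covered by Theorem 2 a). The sequences in Theorem 3 b), c) are therefore necessarily nonmonotone. If the $a_j$ may depend on $n$, monotonicity gives no such protection, since the law of $I_n$ does not change when $a_1,\dots,a_n$ are permuted.

The order in (8) is the one found by Hall [5] for a common bandwidth of optimal order. Theorem 1 shows that no consistent choice of individual bandwidths lowers it.
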